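\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{nota}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\he}{\widehat{\eta}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cd}{\xrightarrow{\,d\,}}
\newcommand{\cp}{\xrightarrow{\,P\,}}
\newcommand{\fim}{\hfill$\square$}

\begin{document}
\title{Blocks estimation of the upcrossings index:\\
necessary and sufficient conditions for asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The blocks estimator of the upcrossings index $\eta$ is known to be
asymptotically normal when the cluster size has a finite and positive limiting variance. Under a
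strong mixing condition, we give a necessary and sufficient condition for asymptotic normality with
arbitrary centring and scaling, and we describe all other limit laws. The limiting variance of the
cluster size may be zero or infinite. When it is zero, clusters cut by a block boundary contribute a
further variance term, and the usual standard error can be too small by any factor up to $\sqrt2$.
A corrected standard error is consistent whenever the estimator is asymptotically normal. The mixing
condition in our central limit theorem is sharp. The theorems also hold for the blocks estimator of
the extremal index.

\section{Introduction}

Extreme observations of a dependent sequence tend to arrive in groups, and an assessment of risk
needs the size of these groups as well as their frequency. The extremal index $\theta$ of Leadbetter
(1983) \cite{lead} describes the grouping of exceedances of a high level. The upcrossings index of
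Ferreira (2006) \cite{fer} does the same for passages from below the level to above it. A strictly
stationary sequence ${\bf X}=\{X_j\}$ has upcrossings index $\eta$ if, given $\nu>0$, one can find
levels $u_n$ with
$$nP(X_1\le u_n<X_2)\to\nu\qquad\text{and}\qquad
P\Big(\sum_{j=1}^n\ind\{X_j\le u_n<X_{j+1}\}=0\Big)\to e^{-\eta\nu}.$$
Under condition $\Delta(u_n)$ of Hsing {\it et al.} (1988) \cite{hhl}, a cluster contains $1/\eta$
upcrossings on average in the limit.

Martins and Sebasti\~ao (2015) \cite{ms} cut the sample into $k_n$ blocks of length $r_n$ and take a
level that is upcrossed about $\nu c_n$ times, where $c_n\to\infty$ and $c_n=o(k_n)$. Their estimator
$\he$ is the number of blocks containing an upcrossing divided by the number of upcrossings. Their
main result (Theorem 2.3 and Corollary 2.1 of \cite{ms}) is a joint central limit theorem for these
two counts, which yields
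\begin{equation}\label{old}
\sqrt{c_n}\,(\he-\eta_n)\cd\mathcal N\Big(0,\frac{\eta}{\nu}(\eta^2\sigma^2-1)\Big),
\end{equation}
where $\eta_n$ is the ratio of the expected counts. Besides mixing, it assumes a Lindeberg condition
at the scale $\sqrt{c_n}$ and convergence of the second moment of the cluster size to some
$\sigma^2<\infty$. Heavy-tailed cluster sizes are therefore excluded. Moreover, the limit is
degenerate when the cluster size is asymptotically constant, which is a common situation.

\begin{ex}\label{ex:intro}
{\rm Let $\{\zeta_j\}$ be independent and uniform on $[0,1]$, and consider the sequence
$X_j=\max\{\zeta_j,\zeta_{j-2},\zeta_{j-3}\}$ of Ferreira (2006) \cite{fer}. An isolated large
$\zeta_j$ causes exactly two upcrossings. Thus $\eta=1/2$, $\sigma^2=4$, and the variance in
(\ref{old}) is zero. It is also zero for every sequence with $\eta=\sigma^2=1$.}
\end{ex}

For the extremal index, the analogue of (\ref{old}) goes back to Hsing (1991) \cite{hsing} and
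Weissman and Novak (1998) \cite{wn}. Under absolute regularity it has been extended to empirical
processes by Drees and Rootz\'en (2010) \cite{dr} and Drees (2011) \cite{drees}, and to sliding blocks
by Drees and Neblung (2021) \cite{dn} and Cissokho and Kulik (2021) \cite{ck}. These papers give
sufficient conditions, and their limit for the blocks estimator degenerates in the same way. Chen and
Kulik (2023) \cite{chen} expand the difference between sliding and disjoint blocks statistics. They
show that clusters at block boundaries enter this difference, and that short and long blocks behave
differently. Both phenomena appear below in the limit law of the estimator itself. For the runs
estimator of $\eta$, Sebasti\~ao {\it et al.} (2013) \cite{seb} compare the counts with compound
Poisson variables, assuming bounded second moments. We know of no earlier necessary and sufficient
condition for asymptotic normality of the blocks estimator of either index.

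In this paper we obtain such a condition, assuming about the cluster size only that its mean is
bounded. The main difficulty is that adjacent blocks cannot be treated as independent at scales
smaller than $\sqrt{c_n}$. We show that their dependence matters through one event only: a cluster of
the typical size is cut in two by a block boundary. This event cannot reduce the variance, and it can
at most double it.

Section 2 contains the central limit theorem, its converse, the consequences for confidence intervals
and the remaining limit laws. Section 3 treats Example \ref{ex:intro}, heavy-tailed clusters and the
sharpness of the mixing condition. Section 4 concludes, and the proofs are in the appendices.

\section{Estimation of the upcrossings index}

\subsection{Blocks declustering}

Let ${\bf X}$ be strictly stationary, let $v_n$ be deterministic levels and $r_n$ block lengths, and
put $k_n=[(n-1)/r_n]$. With $I_j=\ind\{X_j\le v_n<X_{j+1}\}$, define for $1\le i\le k_n$
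$$N_i=\sum_{j=(i-1)r_n+1}^{ir_n}I_j,\quad D_i=\ind\{N_i>0\},\qquad
N=\sum_iN_i,\quad D=\sum_iD_i,\quad M=\max_iN_i .$$
The estimator is $\he=D/N$, with $\he=1$ if $N=0$. Put $p_n=P(N_1>0)$ and $\lambda_n=k_np_n$. The
\emph{cluster size} $C_n$ has the law of $N_1$ given $N_1>0$, so that $\eta_n=1/EC_n$. For integers
$l_n\ge1$, let
$$\alpha_n=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(I_1,\dots,I_j),\
B\in\sigma(I_{j+l_n+1},\dots,I_{k_nr_n}),\ j\ge1\big\}.$$
This is at most the coefficient $\alpha_{n,l_n}$ of condition $\Delta(v_n)$. We assume throughout that
\begin{equation}\label{A}
p_n\to0,\qquad\lambda_n\to\infty,\qquad l_n=o(r_n),\qquad EC_n=O(1).
\end{equation}
In the setting of (\ref{old}) this holds, with $\lambda_n\sim\eta\nu c_n$ and $\eta_n\to\eta>0$, by
Theorem 2.1 of \cite{ms}.

Let $m_n$ be the smallest median of $C_n$. We define the \emph{splitting variance} $\gamma_n$ by
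\begin{equation}\label{gamma}
B_i=N_iN_{i+1}\ind\{N_i+N_{i+1}=m_n\},\qquad \gamma_n=2k_nEB_1 .
\end{equation}
Thus $B_i>0$ when two adjacent blocks are both occupied and contain $m_n$ upcrossings in total. From
the residuals $R_i=D_i-\he N_i$ we form two standard errors,
$$\widetilde b_n=\frac1N\Big(\sum_{i=1}^{k_n}R_i^2\Big)^{1/2},\qquad
\widehat b_n=\frac1N\Big(\sum_{i=1}^{k_n}R_i^2+2\Big(\sum_{i=1}^{k_n-1}R_iR_{i+1}\Big)^{+}\Big)^{1/2}.$$
Expanding the square shows that $\widetilde b_n$ is the standard error in Corollary 2.2 of \cite{ms}.

\subsection{Asymptotic normality}

Given integers $t_n\ge1$, write
\begin{equation}\label{par}
\mu_n=E(C_n\wedge t_n),\quad w_n^2=\lambda_n\Var(C_n\wedge t_n),\quad
s_n^2=w_n^2+\gamma_n,\quad b_n=\frac{s_n}{\lambda_n\mu_n^2}.
\end{equation}

\begin{teo}\label{T1}
Suppose that (\ref{A}) holds and that
\begin{enumerate}
\item[\rm(1)] $P(M>t_n)\to0$,
\item[\rm(2)] $t_n(1+k_n\alpha_n)=o(w_n)$.
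\end{enumerate}
Then $\gamma_n\le(1+o(1))w_n^2$, and
\begin{equation}\label{joint}
\Big(\frac{N-\mu_nD}{s_n},\ \frac{D-\lambda_n}{\sqrt{\lambda_n}}\Big)\cd\mathcal N(0,\mathrm{Id}_2),
\qquad \frac{\he-1/\mu_n}{b_n}\cd\mathcal N(0,1).
\end{equation}
Moreover, $\widehat b_n/b_n\cp1$ and $\widetilde b_n/b_n-w_n/s_n\cp0$.
\end{teo}

The truncation can be removed under a Lindeberg condition at the natural scale, whatever the order of
that scale.

\begin{coro}\label{C1}
Suppose that (\ref{A}) holds, $k_n\alpha_n=O(1)$, $\overline w_n^2:=\lambda_n\Var C_n\to\infty$ and
$$\lambda_nE[C_n^2\ind\{C_n>\epsilon\overline w_n\}]=o(\overline w_n^2)\quad\text{for all }\epsilon>0.$$
Then the conclusions of Theorem \ref{T1} hold with $\mu_n=1/\eta_n$ and $w_n=\overline w_n$.
\end{coro}

\begin{nota}
{\rm Under the moment conditions of \cite{ms} with $\eta^2\sigma^2>1$, and $k_n\alpha_n=O(1)$, we have
$\overline w_n^2\sim\eta\nu(\sigma^2-\eta^{-2})c_n$, and $\gamma_n=o(c_n)$ by (\ref{adj}) below.
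Corollary \ref{C1} then gives Theorem 2.3 and Corollaries 2.1 and 2.2 of \cite{ms}, the last without
its fourth moment condition. The proof in \cite{ms} uses $k_n\alpha_{n,l_n}\to0$, although the
statement there asks only for $k_n\alpha_{n,l_n}=o(c_n)$. Example \ref{ex:sharp} shows that the latter
assumption is not sufficient.}
\end{nota}

Our main result is that, when $k_n\alpha_n$ is bounded, Theorem \ref{T1} covers every case of
asymptotic normality.

\begin{teo}\label{T2}
Suppose that (\ref{A}) holds and $k_n\alpha_n=O(1)$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] There are constants $a_n$ and $b_n'>0$ such that $(\he-a_n)/b_n'\cd\mathcal N(0,1)$.
\item[\rm(ii)] There are integers $t_n\ge1$ such that $P(M>t_n)\to0$ and
$\lambda_n\Var(C_n\wedge t_n)/t_n^2\to\infty$.
\item[\rm(iii)] $M^2/\sum_iR_i^2\cp0$, the ratio being $+\infty$ when its denominator vanishes.
\end{enumerate}
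In this case $b_n'\sim b_n$ and $a_n=1/\mu_n+o(b_n)$, in the notation (\ref{par}).
\end{teo}

The ratio in (iii) can be computed from the data. Criteria of the forms (ii) and (iii) are classical
for sums of independent variables; see Gnedenko and Kolmogorov (1954) \cite{gk} and O'Brien (1980)
\cite{ob}. Here the dependence between adjacent blocks leaves the criterion unchanged but alters the
variance, with the following effect on confidence intervals.

\begin{coro}\label{C2}
Under the assumptions of Theorem \ref{T2}, suppose that {\rm(i)} holds. Then
$$(\he-a_n)/\widehat b_n\cd\mathcal N(0,1).$$
The subsequential limit laws of $(\he-a_n)/\widetilde b_n$ are the laws $\mathcal N(0,\kappa)$, where
$\kappa$ is a limit point of $1+\gamma_n/w_n^2$. Always $1\le\kappa\le2$. If $\kappa>1$, then along the
corresponding subsequence $P(C_n=m_n)\to1$ and eventually $m_n\ge2$.
\end{coro}

In particular, the interval $\he\pm1.96\,\widehat b_n$ has asymptotic level $95\%$ whenever
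$\he-\eta$, suitably scaled, is asymptotically standard normal. The rate need not be known.

\subsection{Other limit laws}

It is convenient to state the remaining limits for $1/\he$, the average cluster size.

\begin{teo}\label{T3}
Suppose that (\ref{A}) holds and $k_n\alpha_n\to0$. In each of the following cases, $T_n$ converges in
distribution if and only if $T_n^*$ does, and the limits coincide.
\begin{enumerate}
\item[\rm(a)] For any bounded sequence $\mu_n\ge0$ and any $s_n\to\infty$,
$$T_n=\frac{\lambda_n}{s_n}\Big(\frac1{\he}-\mu_n\Big),\qquad
T_n^*=\frac1{s_n}\Big(\sum_{j=1}^{\Pi}(C_{nj}-\mu_n)+\sqrt{\gamma_n}\,G\Big),$$
where the $C_{nj}$ are copies of $C_n$, $\Pi$ is Poisson with mean $\lambda_n$, $G$ is standard
normal, and all are independent.
\item[\rm(b)] $T_n=\lambda_n(1/\he-m_n)$ and $T_n^*=\sum_{j\ge0}(j-m_n)\Pi_j$, where the $\Pi_j$ are
independent Poisson variables with
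$$E\Pi_0=k_nP(B_1>0),\qquad E\Pi_j=k_nP(N_2=j,\ B_1=B_2=0),\quad j\ge1.$$
\end{enumerate}
Up to location and scale, every non-degenerate limit law of $1/\he$ under an affine normalisation
arises along a subsequence from {\rm(a)} or {\rm(b)}.
\end{teo}

\begin{nota}
{\rm The proofs use only that $\{I_j\}$ is, for each $n$, a stationary sequence of indicators. With
$I_j=\ind\{X_j>v_n\}$, all results of this section hold for the blocks estimator of the extremal index.}
\end{nota}

\section{Examples}

In this section the $\zeta_j$ are independent and uniform on $[0,1]$, and $v_n=1-q_n$, where
$r_n\to\infty$, $r_nq_n\to0$ and $c_n:=k_nr_nq_n\to\infty$. The computations are in Appendix B.

\begin{ex}[MM process]\label{ex:mm}
{\rm For the sequence of Example \ref{ex:intro}, $\he$ is asymptotically normal if and only if
$k_n(q_n+r_n^2q_n^2)\to\infty$. In that case
$$\Big(\frac{8k_nr_n^2q_n}{4+r_n^2q_n}\Big)^{1/2}(\he-\eta_n)\cd\mathcal N(0,1).$$
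If also $r_n^2q_n\to\rho\in[0,\infty]$, then $\kappa=1+2/(2+\rho)$. So every $\kappa\in[1,2]$ occurs.

For $r_n=[n^{1/4}]$ and $q_n=4/r_n^2$ the bias is negligible, and
$2\sqrt{k_n}\,(\he-1/2)\cd\mathcal N(0,1)$. The rate is $n^{3/8}$, while $\sqrt{c_n}$ has order
$n^{1/4}$. Here $\kappa=4/3$, so the nominal $95\%$ interval for $\eta$ based on $\widetilde b_n$ has
limiting coverage of about $91\%$. The interval based on $\widehat b_n$ has the nominal coverage.

If instead $k_nq_n\to a<\infty$ and $k_nr_n^2q_n^2\to b<\infty$, then $c_n(1/\he-2)\cd2(\Pi'-\Pi'')$,
with independent Poisson variables $\Pi'$ and $\Pi''$ of means $b/2$ and $2a$.}
\end{ex}

\begin{ex}[Heavy-tailed clusters]\label{ex:heavy}
{\rm Let $L_j$ be independent copies of a positive integer variable $L$ with finite mean, independent
of $\{\zeta_j\}$, and let
\begin{equation}\label{model}
X_j=\max\{\zeta_{j-2i}:\ 0\le i<L_{j-2i}\}.
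\end{equation}
Then $\eta=1/EL$. Suppose that $P(L>x)\sim x^{-\beta}$ with $1<\beta\le2$, so that $EL^2=\infty$, and
that $c_n=o(r_n)$ and $c_n^2=o(k_n)$. If $\beta=2$, then
$$\sqrt{c_n/\log c_n}\,(\he-\eta)\cd\mathcal N(0,\eta^4),$$
and both standard errors give asymptotically valid intervals for $\eta$. If $\beta<2$, then
$c_n^{1-1/\beta}(1/\he-1/\eta)$ converges to a non-degenerate stable law of index $\beta$.}
\end{ex}

\begin{ex}[Sharpness of the mixing condition]\label{ex:sharp}
{\rm Fix $0<\beta<1/2$. Let ${\bf X}'$ be the sequence (\ref{model}) with $L$ uniform on $\{1,2\}$.
Independently, take a Poisson process on $\mathbb Z\times(0,1)$ whose intensity is counting measure
times $z\,dz$. A point $(j,z)$ places the value $1-z$ at the times
$$j+i\lceil z^{-1/4-\beta}\rceil,\qquad 1\le i\le z^{-1/2}.$$
Let $X_j$ be the maximum of $X_j'$ and the values placed at time $j$. Take $q_n=1/[\sqrt n]$ and
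$r_n=[q_n^{-3/4}]$.

Then (\ref{A}) holds, and there are $t_n=o(w_n)$ with $P(M>t_n)\to0$ and $t_nk_n\alpha_n=O(w_n)$.
Nevertheless $\he$ is not asymptotically normal under any normalisation. Hence the requirement
$t_nk_n\alpha_n=o(w_n)$ of Theorem \ref{T1} cannot be relaxed to $O(w_n)$. Since
$k_n\alpha_n=O(n^{\beta/2})$, the bound $O(1)$ in Theorem \ref{T2} cannot be relaxed to
$O(n^{\epsilon})$ for any $\epsilon>0$. The example also satisfies the hypotheses stated in Theorem 2.3
of \cite{ms}, with $\eta=2/3$ and $\sigma^2=5/2$.}
\end{ex}

\section{Conclusions}

Under the mixing condition $k_n\alpha_n=O(1)$, the blocks estimator is asymptotically normal exactly
when the largest block count is negligible compared with the root of the residual sum of squares. Its
variance has one part from the variability of the cluster size and one from split clusters. Adding the
lag one products of the residuals to the usual variance estimate accounts for both.

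We have considered deterministic levels only. Also, as in earlier work, inference about $\eta$ itself
requires a negligible bias, here $1/\mu_n-\eta=o(b_n)$. This becomes more restrictive when the cluster
size is asymptotically constant, because $b_n$ is then smaller.

\appendix
\section*{Appendix A: Proofs for Section 2}
\setcounter{section}{0}\refstepcounter{section}

We drop the index $n$, take $n$ large, and put $\delta=p+l/r$, so that $\delta\to0$. The letter $K$
denotes absolute constants. The median $m\le2EC$ is bounded. We call a count \emph{atypical} if it is
not in $\{0,m\}$, and put $\omega=P(N_1\notin\{0,m\})\le p$.

\subsection{Auxiliary results}

A \emph{stretch} is a set of consecutive positions $j$. It is \emph{occupied} if $I_j=1$ at one of
them. Two stretches are \emph{separated} if at least $l$ positions lie between them. Two $[0,1]$-valued
functions of separated stretches have covariance at most $\alpha$ in absolute value, by integration
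over level sets. For complex functions bounded by $x$ and $y$, the bound is $16xy\alpha$.

Let $A_1,\dots,A_J$ be equally probable events determined by successive separated stretches, with
$P(\bigcup A_j)\le1/2$. Since $P(A_j\setminus\bigcup_{i<j}A_i)\ge P(A_1)/2-\alpha$, we have
$P(A_1)\le2P(\bigcup A_j)/J+2\alpha$. Applied to the odd blocks, this gives
\begin{equation}\label{max}
kP(N_1>t)\le4P(M>t)+2k\alpha\qquad\text{if }P(M>t)\le1/2.
\end{equation}
Next let $V$ be the count in a stretch of length $2l$. A block contains $[r/(3l)]\ge1/(6\delta)$
separated stretches of this length, so $P(V>x)\le12\delta P(N_1>x)+2\alpha$ for $x\ge0$. For
non-decreasing $f$ with values in $[0,1]$ and $f(0)=0$, it follows that
\begin{equation}\label{short}
Ef(V)\le12\delta Ef(N_1)+2\alpha,\qquad\text{and in particular}\quad p':=P(V>0)\le12\delta p+2\alpha .
\end{equation}
Finally let $U,U'$ be the counts in two adjacent stretches of length at most $r$. Distinguishing
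whether or not the last $l$ positions of the first are occupied, we get
\begin{equation}\label{adj}
P(U>0,\ U'>0)\le p'+p^2+\alpha\le13\delta p+3\alpha .
\end{equation}

The first lemma is a recursion of the kind used by Heinrich (1982) \cite{hein} for $m$-dependent sums.

\begin{lema}\label{L1}
Let $Z_i=f_n(N_i)$, with $f_n$ real and $f_n(0)=0$. Put $\xi_i=e^{\ii Z_i}-1$,
$\psi=E\xi_1+E\xi_1\xi_2$ and $\phi_j=Ee^{\ii(Z_1+\dots+Z_j)}$, and suppose that
$|\xi_i|\le\epsilon\le2$. Then
\begin{equation}\label{rec}
|\phi_j-e^{\psi}\phi_{j-1}|\le K(pE|\xi_1|^2+\epsilon\alpha),\qquad2\le j\le k .
\end{equation}
If $kE|\xi_1|^2=O(1)$ and $k\epsilon\alpha\to0$, then $\phi_k-e^{k\psi}\to0$.
\end{lema}

\noindent{\it Proof.} Put $a=E|\xi_1|$. As $\xi_1=0$ when $N_1=0$, we have $a^2\le pE|\xi_1|^2$ and
$a\le2p$. Let $Q_j=\prod_{1\le i\le j}(1+\xi_i)$, with empty products equal to $1$, and $\xi_0=0$. Then
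$$\phi_j-\phi_{j-1}=E[Q_{j-2}\xi_j]+E[Q_{j-3}\xi_{j-1}\xi_j]+E[Q_{j-3}\xi_{j-2}\xi_{j-1}\xi_j].$$
Up to $K\epsilon\alpha$, the first two terms are $\phi_{j-2}E\xi_1$ and $\phi_{j-3}E\xi_1\xi_2$. The
third has modulus at most $2E|\xi_{j-2}\xi_j|\le2(a^2+\epsilon^2\alpha)$. Now
$|\phi_i-\phi_{i-1}|\le a$, $|E\xi_1\xi_2|\le2a$ and $|e^\psi-1-\psi|\le Ka^2$, which gives (\ref{rec}).
For the last assertion, $\re\psi\le E|\xi_1|^2$, so $|e^{j\psi}|$ is bounded for $j\le k$. Iterate
(\ref{rec}) and use $|\phi_1-e^\psi|\le Kp$. \fim\medskip

For $\mu\ge0$ and $\tau>0$ we write
$$Y_i=N_i-\mu D_i,\qquad S=\sum_iY_i=N-\mu D,\qquad g(y)=\min(1,|y|/\tau),\qquad W=Eg(Y_1)^2 .$$
The next lemma is the key step. Its errors are relative to $W$ and $\omega$, which may be much smaller
than $p$.

\begin{lema}\label{L2}
Uniformly in $\mu\ge0$ and $\tau>0$,
\begin{enumerate}
\item[\rm(a)] $g(\mu)^2p^2\le K(W+\alpha)$;
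\item[\rm(b)] $E[g(Y_1^+)^2D_2]+E[g(Y_2^+)^2D_1]\le K(\delta W+\alpha)$;
\item[\rm(c)] $P(N_1,\ N_2\text{ and }N_1+N_2\text{ are all atypical})\le K(\delta\omega+\alpha)$.
\end{enumerate}
\end{lema}

\noindent{\it Proof.} (a) We may assume $\alpha\le p^2$. If $P(0<N_1\le3\mu/4)\ge p/8$, then
$W\ge pg(\mu)^2/128$ and we are done. Otherwise let $U,U'$ be the counts in the first and last
$\lceil r/3\rceil$ positions of block 1. We have $P(U>0)\ge p/3$ by stationarity, and
$P(0<U<N_1)\le16\delta p\le p/12$ by (\ref{adj}). Hence
$$P(U>3\mu/4)\ge p/3-p/12-p/8=p/8.$$
The stretches of $U$ and $U'$ are separated, so $P(N_1>3\mu/2)\ge p^2/64-\alpha$. On this event
$g(Y_1)\ge g(\mu)/2$, which proves (a).

(b) Put $h(x)=g((x-\mu)^+)$. This function is non-decreasing, $h(0)=0$, and
$h(N_i)=g(Y_i^+)\le g(Y_i)$. Write $N_1=U+V$, where $V$ is the count in the last $2l$ positions of
block 1. By subadditivity of $g$,
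$$h(N_1)\le h(U)+h(V)+g(\mu)\ind\{U>0,\ V>0\}.$$
By separation $E[h(U)^2D_2]\le pW+\alpha$, and by (\ref{short}) $Eh(V)^2\le12\delta W+2\alpha$. If
$V>0$, one half of its stretch is occupied. The first half is separated from block 2, and the second
half from the stretch of $U$. Therefore
$$P(U>0,\ V>0,\ D_2=1)\le2(p'p+\alpha)\le K(\delta p^2+\alpha).$$
Together with (a), this bounds the first expectation. The second is bounded by reversing time.

(c) By stationarity we may consider blocks 2 and 3. Let $J_1,J_2$ be the last $l$ positions of blocks 1
and 2, and let $J$ be $J_2$ extended by $l$ positions on each side. We cover the event by four cases.
\begin{itemize}
\item $J_1$ is occupied. As $N_3$ is atypical, the probability is at most $p'\omega+\alpha$.
\item Neither $J_1$ nor $J_2$ is occupied. Then block 2, shifted $l$ positions to the left, still has
an atypical count, and it is separated from block 3. The probability is at most $\omega^2+\alpha$.
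\item $J_2$ is occupied, and block 2 or 3 has an upcrossing outside $J$. The probability is at most
$2(p'p+\alpha)$.
\item All upcrossings of blocks 2 and 3 lie in $J$. Take $[r/(3l)]$ disjoint stretches of length $3l$
in block 1. For each, consider the event that $N_1$ is atypical and all upcrossings of block 1 lie in
that stretch. These events are disjoint. The translation taking the stretch to $J$ takes block 1 into
the union of blocks 2 and 3, so each event is at least as probable as the present case. Its
probability is thus at most $\omega/[r/(3l)]\le6\delta\omega$.
\end{itemize}
Part (a) with $\mu=m$ and $\tau=1$ gives $p^2\le K(\omega+\alpha)$. With (\ref{short}), each of the
four bounds is at most $K(\delta\omega+\alpha)$. \fim\medskip

When $\tau\ge\max(\mu,1)$ we put $\overline Y_i=\min(Y_i,\tau)$, so that $|\overline Y_i|=\tau g(Y_i)$.
For every $\tau$, Lemma \ref{L2}(b) and the Cauchy--Schwarz inequality give
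\begin{equation}\label{pos}
E[g(Y_1)g(Y_2)\ind\{\max(Y_1,Y_2)>0\}]\le K\sqrt{W(\delta W+\alpha)} .
\end{equation}

\begin{lema}\label{L3}
Let $\mu\ge0$ be bounded and $\tau\ge\max(\mu,1)$. Let $z=z_n>0$ satisfy $E\overline Y_1^2=O(z)$ and
$\tau^2\alpha=o(z)$. Then
$$E|\overline Y_1\overline Y_2-B_1|=o(z)\qquad\text{and}\qquad2EB_1\le E\overline Y_1^2+o(z).$$
\end{lema}

\noindent{\it Proof.} By (\ref{pos}), the event $\max(Y_1,Y_2)>0$ contributes $o(z)$ to
$E|\overline Y_1\overline Y_2|$. Passing to subsequences, we may assume that $p/z$ is bounded or tends
to infinity.

If $p/z$ is bounded, then $ED_1D_2=o(z)$ by (\ref{adj}). Both claims follow, since $B_1\le m^2D_1D_2$,
and $|\overline Y_1\overline Y_2|\le\mu^2D_1D_2$ when $Y_1,Y_2\le0$.

Let $p/z\to\infty$. Then $E\min(C-\mu,\tau)^2=E\overline Y_1^2/p\to0$, so $m-\mu\to0$ and
$P(C=m)\to1$. Consequently $\omega\le4E\overline Y_1^2=O(z)$ and $p(m-\mu)^2=O(z)$. The events $N_1=m$
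and $N_2=m$ each contribute at most
$$|m-\mu|\,(ED_1D_2)^{1/2}(E\overline Y_1^2)^{1/2}=o(z)$$
to $E|\overline Y_1\overline Y_2|$, by (\ref{adj}). If $N_i>m$, then $Y_i>0$. In all these cases
$B_1=0$, so it remains to consider $1\le N_1,N_2<m$, where all variables are bounded. There the event
$N_1+N_2\ne m$ has probability $o(z)$ by Lemma \ref{L2}(c). The event $N_1+N_2=m$ has probability at
most $\omega$, and on it
$$\overline Y_1\overline Y_2=(N_1-m)(N_2-m)+o(1)=B_1+o(1).$$
This proves the first claim.

If $B_1>0$, then $2B_1\le(m-N_1)^2+(m-N_2)^2$. By stationarity,
\begin{align*}
2EB_1&\le E\big[(m-N_2)^2(\ind\{B_1>0\}+\ind\{B_2>0\})\big]\\
&\le E[(m-N_2)^2\ind\{0<N_2<m\}]+m^2P(B_1B_2>0).
\end{align*}
The first term is at most $(1+o(1))E\overline Y_1^2$. If $B_1B_2>0$, then $N_1$ and $N_3$ are atypical,
so the second term is at most $m^2(\omega^2+\alpha)=o(z)$. \fim

\begin{lema}\label{L4}
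Let $F_i=f_n(N_i)$ or $F_i=f_n(N_i,N_{i+1})$ take values in $[0,\epsilon]$. If $kEF_1=O(1)$ and
$\epsilon(1+k\alpha)\to0$, then $\sum_iF_i-kEF_1\cp0$.
\end{lema}

\noindent{\it Proof.} We may assume that $kEF_1\to x$. Let $i$ run through one residue class modulo 3.
For $u>0$, separation gives $|E\prod e^{-uF_i}-\prod Ee^{-uF_i}|\le ku\epsilon\alpha\to0$. Also
$\prod Ee^{-uF_i}\to e^{-ux/3}$, since $\epsilon\to0$. So the sum over each class tends to $x/3$ in
probability. \fim\medskip

In particular, if $k\alpha=O(1)$, then $D/\lambda\cp1$, and $1/\he$ is tight because
$EN=\lambda EC=O(\lambda)$.

\begin{lema}\label{L5}
Suppose that $k\alpha=O(1)$, that $\mu\ge0$ is bounded, $\tau\ge\max(\mu,1)$, and that $S/\tau$ is
tight. Then $kW=O(1)$. If moreover $\tau$ is bounded, then $k\omega=O(1)$ and
$\liminf P(\he=1/m)>0$.
\end{lema}

\noindent{\it Proof.} Multiplying $\tau$ by a large constant changes $W$ by a bounded factor. By
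tightness we may therefore assume that $|Ee^{\ii uS/\tau}|\ge1/2$ for $0\le u\le1$. Suppose that
$kW\to\infty$ along a subsequence, so that $\alpha=o(W)$. Take $Z_i=uY_i/\tau$ in Lemma \ref{L1}; then
$|\xi_i|\le2g(Y_i)$. If $Y_1,Y_2\le0$, then $Z_1,Z_2\in[-1,0]$ and
$$\re(\xi_1\xi_2)=-4\sin\frac{Z_1}2\,\sin\frac{Z_2}2\,\cos\frac{Z_1+Z_2}2\le0.$$
With (\ref{pos}), this gives $\re E\xi_1\xi_2\le o(W)$ uniformly in $u$. Since
\begin{equation}\label{sinc}
\int_0^1(1-\cos ux)\,du\ge\min(1,x^2)/7,
\end{equation}
there is $u=u_n\in[0,1]$ with $\re\psi\le-W/8$. Iterating (\ref{rec}) yields
$$|\phi_k|\le e^{-(k-1)W/8}+K(p+\alpha/W)\to0,$$
a contradiction.

Now let $\tau$ be bounded, and let $m'$ be a positive integer nearest to $\mu$. As
$g(Y_1)\ge1/(2\tau)$ when $N_1\notin\{0,m'\}$, we have $\lambda P(C\ne m')=O(1)$. Thus eventually
$m'=m$, and $k\omega=O(1)$. Fix an integer $J\ge2\sup k\omega$, and divide the blocks into $J$ groups
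of at most $k/J$ consecutive blocks, separated by single blocks. Each group is free of atypical counts
with probability at least $1/2$. So there is no atypical count at all with probability at least
$2^{-J}-J\alpha-J\omega\to2^{-J}$. On that event $\he=1/m$, unless $D=0$. \fim

\subsection{Proof of Theorem \ref{T1}}

Note that $1\le\mu\le t$, $w\le t\sqrt\lambda$ and $w^2\le\lambda t\mu$. Condition (2) therefore gives
$k\alpha=o(\sqrt\lambda)$ and $w/\lambda\le\mu t/w\to0$. By (\ref{adj}), $kED_1D_2=o(\lambda)$.

Take $\tau=t$. The variable $\overline Y_1$ differs from $N_1\wedge t-\mu D_1$ by at most
$\mu\ind\{N_1>t\}$, and $kP(N_1>t)=o(w)$ by (\ref{max}). Hence
$$kE\overline Y_1=o(w),\qquad kE\overline Y_1^2\sim w^2 .$$
Since $kt^2\alpha=o(w^2)$, Lemma \ref{L3} applies with $z=w^2/k$. It gives
\begin{equation}\label{cov}
kE|\overline Y_1\overline Y_2-B_1|=o(w^2),\qquad\gamma\le(1+o(1))w^2 .
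\end{equation}

Fix $u,u'\in\mathbb R$ and put $Z_i=u\overline Y_i/s+u'D_i/\sqrt\lambda$. Then $|Z_i|=O(t/w)$ and
$kEZ_1^2=O(1)$. By (2), Lemma \ref{L1} gives $\phi_k-e^{k\psi}\to0$, and Taylor's formula gives
$$k\psi=\ii kEZ_1-\tfrac12kEZ_1^2-kEZ_1Z_2+o(1).$$
The mixed terms are negligible. Indeed $kE\overline Y_1D_1=kE\overline Y_1=o(w)$, while
$k|E\overline Y_1D_2|$ and $k|E\overline Y_2D_1|$ are at most
$(kE\overline Y_1^2)^{1/2}(kED_1D_2)^{1/2}=o(w\sqrt\lambda)$. Using (\ref{cov}) we obtain
$$k\psi=\ii u'\sqrt\lambda-\tfrac12(u^2+u'^2)+o(1).$$
On $\{M\le t\}$ we have $\overline Y_i=Y_i$ for all $i$, so the first limit in (\ref{joint}) follows.
As $s=o(\lambda)$, it implies $N/(\mu\lambda)\cp1$. The second limit then follows from
$\he-1/\mu=-S/(\mu N)$.

Apply Lemma \ref{L4} to $\overline Y_i^2/w^2$ and to $B_i/w^2$. With (\ref{cov}) and (1), this gives
\begin{equation}\label{lln}
\sum_iY_i^2=w^2+o_P(w^2),\qquad2\sum_iY_iY_{i+1}=\gamma+o_P(w^2).
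\end{equation}
Finally, $-R_i/\he=Y_i-D_iS/D$ and $\sum_i(D_iS/D)^2=S^2/D=o_P(w^2)$. By the Cauchy--Schwarz
inequality, (\ref{lln}) remains true with $R_i/\he$ in place of $Y_i$. Since $\gamma\ge0$ and
$\lambda\mu^2\he/N\cp1$, the assertions on $\widehat b_n$ and $\widetilde b_n$ follow. \fim

\subsection{Proof of Corollary \ref{C1}}

By a diagonal argument there are integers $t=o(\overline w)$ with $\lambda E[C^2\ind\{C>t\}]=o(t^2)$.
Then $P(M>t)\le\lambda P(C>t)\to0$ and $|w-\overline w|=o(t)$, so Theorem \ref{T1} applies. Also
$\lambda(EC-\mu)=o(t)=o(w)$, so $\mu$ may be replaced by $EC=1/\eta_n$. \fim

\subsection{Proof of Theorem \ref{T2}}

\noindent{\it (ii) implies (i) and (iii).} Theorem \ref{T1} applies and gives (i). Its proof shows that
$\mu^2\sum R_i^2/w^2\cp1$. Since $M\le t=o(w)$ with probability tending to one, (iii) holds. The last
assertion of the theorem follows from the convergence of types theorem.\medskip

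\noindent{\it (iii) implies (ii).} Fix $0<\epsilon\le1/2$, and let $t$ be the smallest positive
integer with $P(M>t)\le\epsilon$. As $P(M\ge1)\to1$, we have $P(M\ge t)>\epsilon$. With $\mu,w$ as in
(\ref{par}), put
$$\Xi=t^{-2}\sum_i(N_i\wedge t-\mu D_i)^2+\sum_i\ind\{N_i>t\}.$$
By (\ref{max}), $E\Xi\le w^2/t^2+O(1)$. The sum $\sum(N_i-xD_i)^2$ is minimal at $x=1/\he$, and
$\he\le1$. Therefore, on $\{M\ge t\}$,
$$\sum_iR_i^2\le\sum_i(N_i-\mu D_i)^2\le M^2\,\Xi .$$
If $w/t$ were bounded along a subsequence, Markov's inequality would bound $\sum R_i^2/M^2$ by a
constant with probability at least $\epsilon/2$, contrary to (iii). So $w/t\to\infty$ for each
$\epsilon$. Letting $\epsilon$ tend to zero slowly gives (ii).\medskip

\noindent{\it (i) implies (ii).} As $0<\he\le1$, we must have $b_n'\to0$. Since $1/\he$ is tight,
$\liminf a_n>0$. In this part of the proof put $\mu=1/a_n$ and $s=\lambda\mu^2b_n'$. Then
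$$\frac Ss=-\frac D\lambda\cdot\frac{a_n}{\he}\cdot\frac{\he-a_n}{b_n'}\cd\mathcal N(0,1).$$
If $s$ were bounded along a subsequence, Lemma \ref{L5} would give $\he$ an atom of mass bounded away
from zero, which (i) excludes. So $s\to\infty$, and Lemma \ref{L5} with $\tau=s$ gives $kW=O(1)$.

Choose integers $A\to\infty$ with $A=o(s)$ and $Ap\to0$. Form $J=[k/(A+1)]$ groups of $A$ consecutive
blocks, each followed by one separating block. The remaining blocks are empty with probability at
least $1-Ap$. We have $J\alpha\to0$ and $JW\to0$. Hence the characteristic function of the sum of the
$Y_i/s$ over the separating blocks factorises up to $o(1)$, and so does that of the sum over the groups.

Since $JP(Y_1\ne\overline Y_1)\le JW$ and $JE\overline Y_1^2/s^2=JW$, the sum over the separating blocks
is a constant plus $o_P(1)$. Thus the sum of $J$ independent copies of $\Gamma=(Y_1+\dots+Y_A)/s$
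converges, after centring, to a normal law. This array is infinitesimal, as $P(\Gamma\ne0)\le Ap$. By
the normal convergence criterion (\cite{gk}, \S\S25--26), it follows that $JP(|\Gamma|>\epsilon)\to0$
for every $\epsilon>0$. But $s\Gamma\ge\max_{i\le A}N_i-A\mu$. So, for $0<\epsilon\le1$,
$$P(M>2\epsilon s)\le JP(\Gamma>\epsilon)+JW/\epsilon^2+Ap\to0.$$
We can therefore choose integers $1\le t=o(s)$ with $P(M>t)\to0$.

Put $\mu'=E(C\wedge t)$ and $w^2=\lambda\Var(C\wedge t)$. Suppose that $w/s\to0$ along a subsequence.
The variables $Z_i=u(N_i\wedge t-\mu'D_i)/s$ are centred and uniformly $o(1)$, with $kEZ_1^2\to0$. Thus
$k\psi\to0$, and Lemma \ref{L1} gives $N-\mu'D=o_P(s)$. Then $S/s=(\mu'-\mu)D/s+o_P(1)$. The leading
term has a non-random sign, which contradicts the normal limit. Hence $\liminf w/s>0$, and so
$w/t\to\infty$. \fim

\subsection{Proof of Corollary \ref{C2}}

Everything except the last sentence follows from Theorems \ref{T1} and \ref{T2} and Slutsky's lemma. By
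(\ref{adj}), $\gamma\le2m^2kED_1D_2=o(\lambda)$. If $\kappa>1$, then $w^2=O(\gamma)$ along the
subsequence, so $\Var(C\wedge t)\to0$. Also $P(C>t)\to0$ by (\ref{max}). As $C$ is integer valued,
$P(C=m)\to1$. Finally $m\ge2$, because $\gamma=0$ when $m=1$. \fim

\subsection{Proof of Theorem \ref{T3}}

In case (b) put $\mu=m$ and $s=1$. In both cases $T_n=(\lambda/D)S/s$ when $D>0$, so we may replace
$T_n$ by $S/s$. The variable $T_n^*$ is infinitely divisible; write $e^{\Psi(u)}$ for its
characteristic function. Take $Z_i=uY_i/s$ in Lemma \ref{L1}. It suffices to show that, if either
sequence is tight, then $kE|\xi_1|^2=O(1)$ and $k\psi-\Psi(u)\to0$ for each $u$. If $T_n^*$ is tight,
then the integrals of $\min(1,x^2)$ against its L\'evy measures are bounded. This follows from
(\ref{sinc}) by averaging $\re\Psi$ near zero.

(a) Take $\tau=s$. Either tightness assumption gives $kW=O(1)$, by Lemma \ref{L5} or by the preceding
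remark. As $|\xi_i|\le\max(2,|u|)g(Y_i)$, we have $kE|\xi_1|^2=O(1)$. By (\ref{pos}), the event
$\max(Y_1,Y_2)>0$ contributes $o(1)$ both to $kE|\xi_1\xi_2|$ and to
$kE|\overline Y_1\overline Y_2|/s^2$. On its complement $|Y_i|\le\mu$, so
$\xi_1\xi_2=-(1+o(1))u^2\overline Y_1\overline Y_2/s^2$ uniformly. Lemma \ref{L3} with $z=s^2/k$ now
gives
$$k\psi=kE\xi_1-\frac{u^2\gamma}{2s^2}+o(1)=\Psi(u)+o(1).$$

(b) The L\'evy measure of $T_n^*$ has mass at least $k\omega/2$ on the non-zero integers. So either
tightness assumption gives $k\omega=O(1)$, and then $kE|\xi_1|^2\le4k\omega=O(1)$. By Lemma
\ref{L2}(c),
$$k\psi=kE\xi_1+kE[\xi_1\xi_2\ind\{B_1>0\}]+o(1).$$
On $\{B_1>0\}$ we have $\xi_1+\xi_2+\xi_1\xi_2=e^{-\ii um}-1$. By stationarity,
\begin{align*}
\Psi(u)&=kE[\xi_2\ind\{B_1=B_2=0\}]+kE[(\xi_1+\xi_2+\xi_1\xi_2)\ind\{B_1>0\}]\\
&=kE\xi_1+kE[\xi_1\xi_2\ind\{B_1>0\}]+kE[\xi_2\ind\{B_1B_2>0\}].
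\end{align*}
The last term has modulus at most $2k(\omega^2+\alpha)\to0$.

For the final assertion, let $\lambda(1/\he-\mu)/s$ have a non-degenerate limit, for some real $\mu$
and $s>0$. We pass to subsequences freely. Replacing $\mu$ by a median of $1/\he$ only translates the
limit, and makes $\mu$ bounded and at least $1$. If $s\to\infty$, we are in case (a). If $s$ is bounded,
then $\liminf P(1/\he=m)>0$ by Lemma \ref{L5}. Thus $\lambda(m-\mu)/s$ is bounded, and we may take
$\mu=m$. Now $S$ is an integer, so $s\to0$ would force $P(S=0)\to1$ and a degenerate limit. Hence $s$
tends to a positive constant, and we are in case (b). \fim

\section*{Appendix B: Proofs for Section 3}
\refstepcounter{section}

We again drop the index $n$, and call an index $j$ \emph{large} if $\zeta_j>1-q$.

\subsection{Example \ref{ex:mm}}

With $l=4$ we have $\alpha=0$. The number $H$ of large indices in $[-2,r+1]$ is binomial with parameters
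$r+4$ and $q$. We have $N_1\le2H$ and $E[H^4\ind\{H\ge3\}]=O(r^3q^3)$. An isolated large index $j$
causes upcrossings at $j-1$ and $j+1$. If $H=1$, then $N_1=1$ for $j\in\{0,1,r,r+1\}$, and
$N_1\in\{0,2\}$ otherwise. If $H=2$, then $N_1=4$ except for $O(r)$ pairs of indices. Put
$e=rq^2+r^3q^3=o(q+r^2q^2)$. For fixed $f$ with $f(0)=f(2)=0$ and $f(x)=O(x^4)$, we get
$$Ef(N_1)=4qf(1)+\tfrac12r^2q^2f(4)+O(e).$$
The same count over two blocks gives $P(N_1=N_2=1)=2q+O(e)$, the main term coming from
$j\in\{r,r+1\}$. Hence $p\sim rq$, $m=2$, and
$$E(N_1-2D_1)=r^2q^2-4q+O(e),\qquad\overline w^2\sim k(4q+2r^2q^2),\qquad\gamma=4kq+O(ke).$$
Also $kE[N_1^4\ind\{N_1>2\}]=O(\overline w^2)$. So Corollary \ref{C1} applies when
$\overline w\to\infty$, and gives the stated scaling and the value of $\kappa$. Conversely, condition
(ii) of Theorem \ref{T2} forces $\overline w\ge w\to\infty$.

If $r=[n^{1/4}]$ and $q=4/r^2$, then $1/\eta_n-2=O(e/p)=O(r^{-2})=o(k^{-1/2})$. In the last case of the
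example $ke\to0$. Then $E\Pi_0\to2a$, $E\Pi_4\to b/2$ and $\sum_{j\ne0,2,4}E\Pi_j\to0$, and Theorem
\ref{T3}(b) applies. \fim

\subsection{Example \ref{ex:heavy}}

A large index $j$ causes exceedances at $j,j+2,\dots,j+2L_j-2$. Call $[j,j+2L_j-2]$ its span. The
expected number of spans covering a given time is at most $2qEL$. Deleting the spans that cover a given
time makes the exceedances before and after it independent. Hence $\alpha=O(q)$ with $l=1$, and
$k\alpha=O(c/r)\to0$.

Outside an event of probability $O(q+r^2q^2)$, at most one span meets $[1,r+1]$, and if one does, it
lies in $[2,r+1]$ and $N_1$ equals its $L_j$. Therefore
\begin{equation}\label{tv}
\sum_{j\ge1}|P(N_1=j)-rqP(L=j)|=O(q+r^2q^2).
\end{equation}
As $X_1$ and $X_2$ are independent, $EI_1\sim qEL$. At levels with $nq\to x$, the probability of no
upcrossing tends to $e^{-x}$. Thus $\eta=1/EL$, and (\ref{A}) holds.

Multiplied by $k$, the right side of (\ref{tv}) is $O(c/r+c^2/k)\to0$. Take $\mu=EL$ in Theorem
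\ref{T3}(a). The random sum there is then within $o(1)$ in total variation of a sum of a Poisson$(c)$
number of copies of $L-EL$. Also $\gamma=o(c)$ by (\ref{adj}). The classical limit theorems for
independent summands \cite{gk} give a standard normal limit for $\beta=2$, $s^2=c\log c$, and a stable
limit for $\beta<2$, $s=c^{1/\beta}$. The delta method and Corollary \ref{C2} finish the proof. \fim

\subsection{Example \ref{ex:sharp}}

Here $n\sim q^{-2}$, $c\sim q^{-1}$ and $k\sim q^{-5/4}$. Primes refer to ${\bf X}'$, which is
2-dependent. The count $N_1'$ is at most twice a binomial variable with parameters $r+3$ and $q$. So
$EN_1'^4=O(rq)$ and $P(M'>10)=O(k(rq)^6)\to0$. By (\ref{tv}), $C'$ converges in law to $L$. With
$\mu'=EC'$, Corollary \ref{C1} gives
\begin{equation}\label{prime}
(N'-\mu'D')/\sqrt c\cd\mathcal N(0,1/4),\qquad D'/c\cp1 .
\end{equation}

Call a point $(j,z)$ with $z<q$ a \emph{burst}. The expected number of bursts extending across a given
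time is $O(\int_0^qz\,z^{-3/4-\beta}dz)=O(q^{5/4-\beta})$. Deleting them, we see that for $l=3$ both
$\alpha$ and $\alpha_{n,l}$ are $O(q^{5/4-\beta})$. In particular $k\alpha_{n,l}=O(q^{-\beta})=o(c)$.

Let $N''$ be the number of burst values placed in $[1,r+1]$. Then $|N_1-N_1'|\le N''$ and
$EN''=O(rq^{3/2})$. Each burst contributes at most $q^{\beta-1/2}+1$ to the compound Poisson variable
$N''$, so
$$EN''^2\le(q^{\beta-1/2}+1)EN''+(EN'')^2=o(rq).$$
Thus $p\sim rq$, and $C$ converges to $L$ in law and with its second moment. This gives (\ref{A}) and
the moment conditions of \cite{ms}, with $\nu=3/2$ and $\sigma^2=5/2$. At levels $1-O(1/n)$, a burst
value falls at a given time with probability $O(n^{-3/2})$. Hence condition $\Delta$ holds at these
levels, and $\eta=2/3$ as for ${\bf X}'$.

The values $z/q$ of the bursts meeting the sample converge to a Poisson process $\{y_i\}$ on $(0,1)$
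with intensity $y\,dy$. Their lengths are $O_P(q^{-3/4-\beta})=o_P(n)$. So, with probability tending to
one, these bursts lie inside the sample and no two of them meet the same block. For
$t=[q^{\beta-1/2}]+11$ we therefore have
$$P(M>t)\to0,\qquad w^2\sim c/4,\qquad t=o(w),\qquad tk\alpha=O(w).$$

A burst value adds exactly one upcrossing unless another value above the level lies within distance
one of it. The expected number of such exceptions is $O(nq^{5/2})\to0$. Hence
$(N-N')/\sqrt c\cd\sum_iy_i^{-1/2}$, asymptotically independently of ${\bf X}'$. Moreover
$|D-D'|=O_P(q^{-\beta})=o_P(\sqrt c)$. With (\ref{prime}),
$$\sqrt c\,(1/\he-\mu')\cd G/2+\sum_iy_i^{-1/2},$$
where $G$ is standard normal and independent of $\{y_i\}$. This law has a non-zero L\'evy measure, so it
is not normal. By the delta method and the convergence of types theorem, no normalisation makes $\he$
asymptotically normal. \fim

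\end{document}
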